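# Sampling-Free Risk Limiting Dispatch in Power Networks: Moment Matching and Optimality Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**—Existing guarantees for network risk limiting dispatch (RLD) rely either on small forecast errors or on random samples. This paper shows that neither is necessary, because the expected dispatch cost is nearly determined by low-order statistics of the uncertainty. For Gaussian errors, any scenario set that matches polylogarithmically many moments in the network size reproduces the cost of every dispatch to within a prescribed fraction of the uncertainty level. For errors driven by arbitrary independent factors, polylogarithmic-wise independence suffices. Both statements hold for all two-stage linear programs with right-hand-side uncertainty and finite recourse cost, and neither involves a condition number. They yield a deterministic quasi-polynomial-time approximation scheme for network RLD at every uncertainty level. The main tool is a theorem that approximates a slightly smoothed nonnegative function by low-degree squares. Two analytical case studies show that logarithmic order is necessary, and that a fully polynomial deterministic scheme would settle an open problem in complexity theory.

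**Index Terms**—Risk limiting dispatch, stochastic programming, scenario generation, moment matching, derandomization.

## I. Introduction

Risk limiting dispatch (RLD) schedules generation before net demand is known, weighing the price of energy against the expected cost of a shortfall [1]. With transmission constraints, this expectation is a high-dimensional integral of the value of an optimal power flow problem.

Zhang et al. [2] gave an algorithm for the two-stage network problem that draws no samples, but its guarantee requires small forecast errors. Chen and Qin [3] removed this small-$\sigma$ assumption by training a neural network on independent samples. In motivating their method, they point out that the absence of sampling is a merit of [2], and that the classic formulation calls for the entire joint distribution of the uncertainty. These observations suggest a question. *How much of the joint distribution does network RLD actually use, and is it little enough to dispense with both sampling and the small-$\sigma$ assumption?*

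The real-time cost is nonsmooth and can have exponentially many linear pieces, so classical cubature bounds are of little help. Convexity is not enough either. The distance to the convex hull of a scenario set is convex and vanishes on every scenario, yet it is large on average unless the set is exponentially large. A positive answer must use the fact that the cost is computed by a *small linear program* (LP).

### A. Contributions and paper organization

1. We prove that the expected value of an LP with $m$ variables and a Gaussian right-hand side is determined by moments up to order $O(\epsilon^{-3/2}\log^{11/2}(m/\delta))$. The error consists of a $1\pm O(\epsilon)$ rescaling of the noise and an additive term proportional to $\delta$. A parallel result covers arbitrary independent factors.
2. We obtain a deterministic quasi-polynomial-time approximation scheme for network RLD. To the best of our knowledge, no deterministic subexponential scheme was known for general networks, or for two-stage LPs with many random parameters.
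3. We show that logarithmic order is necessary, and identify a barrier to deterministic running time that is polynomial in the input size and $1/\epsilon$.

Section II gives the formulation, and Section III states the results. Section IV examines their limits, and Section V concludes. The main proofs are in the appendices.

### B. Other related literature

*1) Scenario generation:* Random sampling solves two-stage problems to moderate accuracy in polynomial time [4], whereas high accuracy is #P-hard [5]. Moment matching is a popular alternative [6], [7], although distributions with the same first few moments can differ greatly [8]. Convergence results for a fixed problem appear in [9]. The analysis of quasi-Monte Carlo rules in [10] relies on low effective dimension, which is not assumed here.

*2) Pseudorandomness:* Limited independence and moment matching approximate the probability of a polytope when the order is polynomial in the number of facets or the intrinsic dimension [11], [12]. The generator in [13] has seed length polylogarithmic in the number of facets. These results need no rescaling of the noise. However, a sublevel set of the RLD cost is a *projection* of a polyhedron, and can have full dimension and exponentially many facets. Meka [14] deterministically approximates the expected maximum of explicitly listed Gaussian linear forms. For general seminorms, his algorithm is exponential in the dimension.

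*3) Origins of the tools:* We use the nonnegative factorization of an LP's duality gap due to Yannakakis [15]. Approximating the factors by simple nonnegative functions is the strategy behind the lower bounds in [16]–[18]. The closest of these is [17], which uses squares whose degree is polynomial in the inverse error. Our application needs polylogarithmic degree, which we obtain after adding noise. The resulting primal and dual rules are polynomial decision rules in the spirit of [19]. Lemma 3 adapts a holomorphic semigroup argument of Pisier [20] and Mendel and Naor [21].

## II. Problem Formulation

### A. Network risk limiting dispatch

Consider a network with $N$ buses and $N_{\rm L}$ lines. Following [2], [3], the real-time cost of a dispatch $\mathbf u$ under net demand $\mathbf d$ is

$$
Q(\mathbf u,\mathbf d)=\min_{\mathbf g,\boldsymbol\theta}\left\{\boldsymbol\beta^\top(\mathbf g)_+:\ \mathbf u+\mathbf g-\mathbf d=\mathbf B\boldsymbol\theta,\ \ |\mathbf F\boldsymbol\theta|\le\mathbf f^{\max}\right\}.\tag{1}
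$$

Here $\mathbf B$ and $\mathbf F$ are the DC injection and flow matrices, $\boldsymbol\beta\ge\mathbf 0$, and line capacities lie in $[0,\infty]$. Keeping $\boldsymbol\theta$ fixed shows that

$$
Q(\mathbf u,\mathbf d)-Q(\mathbf u,\mathbf d')\le\boldsymbol\beta^\top(\mathbf d-\mathbf d')_+.\tag{2}
$$

Write $\mathbf d=\boldsymbol\mu+\boldsymbol\xi(X)$, where $\boldsymbol\mu$ is the forecast and $X=(X_1,\dots,X_n)$ collects the random factors. Both may depend on day-ahead information, which is held fixed. For $t\ge0$, define

$$
L_t(\mathbf u)=\boldsymbol\alpha^\top\mathbf u+\mathbb E\,Q(\mathbf u,\boldsymbol\mu+t\boldsymbol\xi(X)),\qquad L_t^\star=\inf_{\mathbf u\in\mathcal U}L_t(\mathbf u).
$$

RLD minimizes $L_1$ over a polyhedron $\mathcal U$, possibly $\mathbb R^N$. We assume that $L_1^\star$ is finite.

### B. Uncertainty models and designs

We consider two models. Both allow the errors at different buses to be correlated.

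- **A1 (Gaussian):** $X\sim\mathcal N(\mathbf 0,\mathbf I_n)$ and $\boldsymbol\xi(X)=\boldsymbol\Omega X$. A function has *order $k$* if it is a polynomial of degree at most $k$.
- **A2 (Independent factors):** The $X_j$ are independent and $\boldsymbol\xi(X)=\sum_j\boldsymbol\xi^{j}(X_j)$, where each term has mean zero and finite fourth moments. A function has *order $k$* if it is a sum of integrable functions of at most $k$ factors each.

A random vector $Z$ is a *$k$-design* if $\mathbb E\phi(Z)=\mathbb E\phi(X)$ for every $\phi$ of order $k$. Under A1, this means matching all mixed moments up to order $k$. Under A2, it means $k$-wise independence with the correct marginals.

Let $\widehat L_t$ denote $L_t$ with $Z$ in place of $X$. If $Z$ has finite support, minimizing $\widehat L_t$ is an ordinary LP. We measure the uncertainty level by

$$
\bar\sigma=\sum_i\beta_i\|\xi_i(X)\|_2,\qquad \Gamma=\sum_i\beta_i\|\xi_i(X)\|_4,
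$$

where $\|Y\|_a=(\mathbb E|Y|^a)^{1/a}$. Under A1, $\Gamma=3^{1/4}\bar\sigma$. Throughout, $\epsilon,\delta,\eta\in(0,1/2]$ and $\rho=1-\epsilon$. The letter $C$ denotes absolute constants.

## III. Sampling-Free Risk Limiting Dispatch

### A. Nonnegative low-order approximation

The plan is to replace the optimal primal and dual solutions of (1) by low-order functions of $X$, whose expectations a design reproduces. Linear operations preserve the equality constraints. The difficulty is to preserve nonnegativity on the scenarios, which may form a null set for the true distribution.

Let $T_\rho$ be the noise operator. Under A1, $T_\rho\phi(x)=\mathbb E\phi(\rho x+\sqrt{1-\rho^2}X)$. Under A2, $T_\rho\phi(x)$ is the mean of $\phi$ after each coordinate of $x$ is independently resampled with probability $1-\rho$.

**Proposition 1 (Approximation by squares).** *Assume A1, or A2 with finitely supported factors. For every $S\ge0$ with $\|S\|_4<\infty$, there is an average of squares $\pi$, of order $D$, such that*

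$$
\|T_\rho S-\pi\|_2\le\eta\|S\|_4.
$$

*One can take $D\le C\epsilon^{-3/2}\log^{11/2}(1/\eta)$ under A1, and $D\le C\epsilon^{-3/2}\log^{17/2}(n/(\epsilon\eta))$ under A2.*

*Proof:* See Appendix A.

### B. Performance guarantee

Consider any LP value function

$$
f(\mathbf e)=\min\left\{\mathbf c^\top\mathbf y:\ \mathbf W\mathbf y=\mathbf b+\mathbf V\mathbf e,\ \ \mathbf y\in\mathbb R_+^m\right\}\tag{3}
$$

that is finite on $\mathbb R^N$. Such a function is Lipschitz. Let $\boldsymbol\beta$ satisfy $|f(\mathbf e)-f(\mathbf e')|\le\sum_i\beta_i|e_i-e_i'|$, and define $\Gamma$ as above.

**Theorem 1 (Designs determine LP values).** *Let $Z$ be a $k$-design, where*

$$
k\ge C\epsilon^{-3/2}\log^{11/2}\frac m\delta\ \ \text{under A1},\qquad k\ge C\epsilon^{-3/2}\log^{17/2}\frac{mn}{\epsilon\delta}\ \ \text{under A2}.\tag{4}
$$

*Then every $f$ of the form (3) satisfies*

$$
\mathbb Ef(\rho\,\boldsymbol\xi(Z))-\delta\Gamma\ \le\ \mathbb Ef(\boldsymbol\xi(X))\ \le\ \mathbb Ef(\boldsymbol\xi(Z)/\rho)+\delta\Gamma.\tag{5}
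$$

*Proof:* See Appendix B.

Splitting $\mathbf g$ and $\boldsymbol\theta$ into positive and negative parts and adding line slacks puts (1) in the form (3), with $m\le4N+2N_{\rm L}$. One design therefore serves all dispatches and all networks of a given size.

**Corollary 1 (Excess cost).** *Suppose (4) holds with $m=4N+2N_{\rm L}$.*

*(i) For every $\mathbf u$, $|\widehat L_1(\mathbf u)-L_1(\mathbf u)|\le\epsilon\bar\sigma+\delta\Gamma$. Hence a minimizer $\widehat{\mathbf u}$ of $\widehat L_1$ over $\mathcal U$ satisfies*

$$
L_1(\widehat{\mathbf u})\le L_1^\star+2\epsilon\bar\sigma+2\delta\Gamma.
$$

*(ii) A minimizer $\widetilde{\mathbf u}$ of $\widehat L_{1/\rho}$ over $\mathcal U$ satisfies $L_1(\widetilde{\mathbf u})\le L^\star_{1/\rho^2}+5\delta\Gamma$.*

*Proof:* See Appendix B.

The forecast errors may be arbitrarily large relative to $\boldsymbol\mu$ and $\mathbf f^{\max}$. Part (ii) says that using a design costs essentially no more than a slight increase in forecast error. This remains informative when pooling makes the cost of uncertainty much smaller than $\bar\sigma$, since $\delta$ enters (4) only logarithmically.

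**Remark 1 (Model error).** The true factors may themselves be only a $k$-design. Applying part (i) to both designs then doubles the bound. Thus, higher-order departures from A1 or A2 have little effect on the quality of the dispatch.

### C. Deterministic algorithm

Algorithm 1 uses the standard polynomial construction of $k$-wise independent variables [22]. Appendix C specifies the parameters.

> **Algorithm 1: Sampling-free RLD**
> 1. Choose a prime $p\ge n$. Quantize each factor to $p$ equally likely values, indexed by $\mathbb F_p$.
> 2. For each polynomial $a$ over $\mathbb F_p$ of degree below $k$, form the scenario $(a(1),\dots,a(n))$.
> 3. Minimize $\widehat L_1$ using these $p^k$ equally weighted scenarios.

**Theorem 2 (Deterministic approximation scheme).** *Consider an RLD instance with rational data of length $I$, satisfying A1, or A2 with tabulated factors. Algorithm 1 returns $\widehat{\mathbf u}\in\mathcal U$ with $L_1(\widehat{\mathbf u})\le L_1^\star+\epsilon\bar\sigma$ in time*

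$$
\exp\!\left(O\!\left(\epsilon^{-3/2}\log^{19/2}(I/\epsilon)\right)\right).
$$

*Proof:* See Appendix C.

Unlike the guarantee in [3], this one has no failure probability. It does require the uncertainty model to be known, as in [2].

**Remark 2 (Gaussian mean width).** Let $\mathcal K\subset\mathbb R^n$ be a polytope containing the origin, given as a projection of a system of $m$ linear inequalities. By duality, $f(\mathbf e)=\max_{\mathbf x\in\mathcal K}\mathbf x^\top\mathbf e$ has the form (3), with $\beta_i=\max_{\mathcal K}|x_i|$. For standard Gaussian $X$, we have $\beta_i\le\sqrt{2\pi}\,\mathbb Ef(X)$. Since $f$ is positively homogeneous, (5) and the tolerances in Appendix C give a deterministic $1\pm O(\epsilon)$ approximation of $\mathbb Ef(X)$ in quasi-polynomial time. On such inputs, the algorithms of [14] can take exponential time.

## IV. Case Study

This section uses two constructed networks to examine the limits of the results. Both analyses are exact, and no simulations are reported.

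### A. Test networks

Take a matrix $\mathbf A\ge0$ without zero rows and a vector $\mathbf c>\mathbf 0$. Create a load bus with $\beta_i=1$ for each column. Join the load buses by zero-capacity lines, which hold them at a common angle, taken as zero.

For each row $j$, create a bus with no demand, no day-ahead dispatch, and real-time price $c_j/\sum_iA_{ji}$. Whenever $A_{ji}>0$, connect it to load bus $i$ by an unlimited line of susceptance $A_{ji}$. By LP duality,

$$
\begin{aligned}
Q(\mathbf u,\mathbf d)&=\min_{\boldsymbol\theta}\ \sum_jc_j(\theta_j)_++\sum_i\Big(d_i-u_i-\sum_jA_{ji}\theta_j\Big)_+\\
&=\max\left\{\boldsymbol\lambda^\top(\mathbf d-\mathbf u):\ \mathbf 0\le\boldsymbol\lambda\le\mathbf 1,\ \mathbf A\boldsymbol\lambda\le\mathbf c\right\}.
\end{aligned}\tag{6}
$$

### B. Order of the design

**Proposition 2 (Logarithmic order is necessary).** *For every $k\ge2$, there are an instance satisfying A2 with $2^{O(k)}$ buses and lines, and a $k$-design, such that $L_1(\mathbf 0)-\widehat L_1(\mathbf 0)\ge\bar\sigma/8$.*

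*Proof:* Let the loads be $n=256k$ independent fair bits $X_i$, so that $\bar\sigma=n/2$. By Carathéodory's theorem, some $k$-design has at most $\sum_{j\le k}\binom nj\le(256e)^k$ support points. For each nonzero support point $\mathbf z$, include the constraint

$$
\mathbf z^\top\boldsymbol\lambda\le\mathbf 1^\top\mathbf z/2+n/8
$$

in (6). Then $\widehat L_1(\mathbf 0)\le3n/8$.

By Hoeffding's inequality, $\boldsymbol\lambda=X$ violates a given constraint with probability at most $e^{-8k}$. It is therefore feasible except with probability $(256e)^ke^{-8k}\le1/16$. Hence $L_1(\mathbf 0)\ge n/2-n/16$. ∎

### C. Dependence on accuracy

**Proposition 3 (Barrier to a fully polynomial scheme).** *Suppose a deterministic algorithm attains the accuracy of Theorem 2 in time polynomial in $I$ and $1/\epsilon$. Then one can distinguish, in deterministic polynomial time, Boolean formulas that accept at least $2/3$ of their inputs from those that accept at most $1/3$.*

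No such procedure is known, and one would imply new superpolynomial formula lower bounds [23].

*Proof:* Let $\varphi$ have $s\ge2$ leaves labeled by literals, and binary AND and OR gates. Let $X$ be a uniform input. For each variable or gate $v$, create load buses $v$ and $\bar v$, and impose $\lambda_v+\lambda_{\bar v}\le1$. For a gate $v$ with children $a,b$, also impose

$$
\begin{aligned}
\text{AND:}&\quad\lambda_v+\lambda_{\bar a}\le1,\quad\lambda_v+\lambda_{\bar b}\le1,\\
\text{OR:}&\quad\lambda_v+\lambda_{\bar a}+\lambda_{\bar b}\le2.
\end{aligned}
$$

Give base load 2 to the true literal of each variable, and base load 1 to all other load buses. Add load $1/s$ at the root. The only day-ahead dispatch is $u\in[0,1/s]$ at the root, with price $1/2$.

Put $\Delta_v=1-\lambda_v-\lambda_{\bar v}\ge0$. The base loads contribute $Q_0-J$ to (6), where $Q_0$ is a constant and

$$
J=\sum_{\text{gates }v}\Delta_v+\sum_{\text{false literals }a}(2\Delta_a+\lambda_a).
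$$

The vector of truth values is feasible and has $J=0$. At a false gate $v$, the constraints give

$$
1-\lambda_{\bar v}\le\Delta_v+\sum_{\text{false children }a}(1-\lambda_{\bar a}).
$$

If $\varphi(X)=0$, iterating this inequality yields $\lambda_{\rm root}\le sJ$. Consequently, $Q=Q_0+(1/s-u)\varphi(X)$ for every $X$.

The expected cost is thus affine in $u$, with slope $1/2-\mathbb E\varphi(X)$. Since $\bar\sigma\le s$, accuracy $\epsilon=1/(13s^2)$ forces $u>1/(2s)$ in the first case and $u<1/(2s)$ in the second. ∎

## V. Conclusions

For Gaussian or independent-factor uncertainty, statistics of polylogarithmic order determine the network RLD cost to any fixed accuracy relative to the uncertainty level. This gives a worst-case justification for moment matching and a sampling-free approximation scheme without the small-$\sigma$ assumption.

The constants and exponents are large, so Algorithm 1 is not a practical competitor to Monte Carlo sampling. It remains open whether logarithmic order suffices, and whether Theorem 1 extends to semidefinite recourse, such as relaxations of AC power flow.

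## Appendix A

*Proof of Proposition 1:* We construct a smooth square root of $T_\rho S$, approximate it in $L^4$, and square the approximation.

Write $\phi=\sum_l\phi^{=l}$ for the Hermite decomposition under A1 and the Efron–Stein decomposition under A2. The noise operator extends to complex $|z|\le1$ by $T_z\phi=\sum_lz^l\phi^{=l}$. The operators $U_t=T_{e^{-t}}$ form a symmetric Markov semigroup. We use two published facts.

- **F1 (Hypercontractivity [24]).** On Gaussian space or the uniform cube $\{\pm1\}^n$, $\|T_z\phi\|_b\le\|\phi\|_a$ whenever $1<a\le b$ and $0\le z\le\sqrt{(a-1)/(b-1)}$.
- **F2 (Complex-time contraction [25]).** For a symmetric Markov semigroup, $U_\zeta$ is a contraction on complex $L^4$ whenever $|\arg\zeta|<\pi/3$.

### 1) A smooth square root

Let $R\ge0$ be defined on Gaussian space or the uniform cube, with $\sup R\le e^q\,\mathbb ER$ and $q\ge1$. Then $\|R\|_{1+1/q}\le e\,\mathbb ER$, so F1 gives the standard level inequality

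$$
\|R^{=j}\|_2\le e\,q^{j/2}\,\mathbb ER.\tag{7}
$$

For a power series $H(h)=\sum_j\langle H_j,h^{\otimes j}\rangle$, take the tensors $H_j$ symmetric and let $\|H_j\|$ be the Euclidean norm of their entries.

**Lemma 1.** *If $H_0>0$ and $\|H_j\|\le eH_0A^j$ for all $j\ge1$, then $\|(\sqrt H)_j\|\le\sqrt{H_0}\,(4A)^j$ for all $j\ge1$.*

*Proof:* Symmetrization does not increase the Euclidean norm, so $\|H\|_*=\sum_j\|H_j\|(4A)^{-j}$ is submultiplicative. The series $W=H/H_0-1$ satisfies $\|W\|_*\le e/3<1$. Therefore

$$
\|\sqrt{1+W}-1\|_*\le\sum_{l\ge1}\left|\binom{1/2}{l}\right|=1.\qquad∎
$$

Below, functions may also depend on an auxiliary variable $\omega$ independent of $X$. Orders and noise operators refer to $X$ only, while norms average over both variables.

**Lemma 2.** *Let $q\ge2$ and $e^{-q}\le S\le1$. There is a function $\psi(x,\omega)\in[0,1]$ with $\mathbb E_\omega\psi^2=T_\rho S$ and*

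$$
\sum_l l(l-1)\cdots(l-j+1)\,\|\psi^{=l}\|_2^2\le(j!)^2\kappa^{2j}\qquad(j\ge1).\tag{8}
$$

*One can take $\kappa=4\sqrt{q/\epsilon}$ under A1, and $\kappa=8\,(q+\ln(8n/\epsilon))\sqrt{2q/\epsilon}$ under A2.*

*Proof under A1:* Set $H=T_\rho S$ and $\psi=\sqrt H$. No auxiliary variable is needed. For fixed $x$, let $R(y)=S(\rho x+\sqrt{1-\rho^2}\,y)$, so that $\mathbb ER=H(x)$. Differentiating the Gaussian kernel gives

$$
\|\nabla^jH(x)\|^2=j!\left(\frac{\rho^2}{1-\rho^2}\right)^{j}\|R^{=j}\|_2^2.
$$

By (7), the Taylor series of $H$ at $x$ satisfies Lemma 1 with $A=\sqrt{q/\epsilon}$. Thus $\|\nabla^j\psi(x)\|\le j!\,\kappa^j$ everywhere. The left side of (8) equals $\mathbb E\|\nabla^j\psi(X)\|^2$, which proves the claim.

*Proof under A2:* There are no derivatives in $x$, so we randomize the noise rates and differentiate in them. Let $S_G$, for $G\subseteq\{1,\dots,n\}$, be the Efron–Stein components of $S$, and put

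$$
\widetilde S_x(w)=\sum_GS_G(x)\prod_{i\in G}w_i.
$$

At $w\in\{0,1\}^n$, this is a conditional expectation of $S$. By multilinearity, it lies in $[e^{-q},1]$ on $[0,1]^n$. It does not depend on $x_i$ when $w_i=0$.

*Construction.* Let $\tau=\epsilon e^{-q}/(8n)$ and $\Theta=\ln((1-\tau)/\tau)$. For $\omega_i\in[-\Theta,\Theta]$, define

$$
v_i=\frac1{1+e^{-\omega_i}},\qquad w_i=v_i-\tau\in[0,1-2\tau].
$$

Draw the $\omega_i$ independently. With probability $\epsilon$, let $\omega_i$ be uniform on $[-\Theta,\Theta]$. Divide the remaining mass between the endpoints so that $\mathbb Ew_i=\rho$. This is possible because the attainable means range from $\epsilon(1/2-\tau)\le\rho$ to $(1-\epsilon/2)(1-2\tau)\ge\rho$.

Set $H(x,\omega)=\widetilde S_x(w)$ and $\psi=\sqrt H$. Multilinearity gives $\mathbb E_\omega\psi^2=T_\rho S$.

*Derivatives in $\omega$.* Fix $x$ and $\omega$. For $b\in\{0,1\}^n$, put $S'(b)=\widetilde S_x(b-\tau\mathbf 1)$. Multilinear interpolation gives

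$$
|S'(b)-\widetilde S_x(b)|\le(1+2\tau)^n-1\le e^{-q}/2,
$$

so $e^{-q}/2\le S'\le2$. Let the $b_i$ be independent Bernoulli variables with means $v_i$. Writing $\partial_G=\prod_{i\in G}\partial/\partial\omega_i$, we have

$$
H=\mathbb ES'(b),\qquad\partial_GH=\mathbb E\Big[S'(b)\prod_{i\in G}(b_i-v_i)\Big].
$$

Given $b$, draw independent signs $s_i$ with means $b_i-v_i$. Unconditionally, $s$ is uniform on the cube. The function $R(s)=\mathbb E[S'(b)\mid s]$ has Fourier coefficients $\partial_GH$ and satisfies $\sup R\le e^{2q}\,\mathbb ER$. By (7),

$$
\sum_{|G|=j}(\partial_GH)^2\le e^2H^2(2q)^j.
$$

Apply Lemma 1, with $A=\sqrt{2q}$, to the polynomial $\sum_G\partial_GH\prod_{i\in G}h_i$. The derivatives of its square root at zero in distinct variables equal the corresponding derivatives of $\psi$. Each $\partial_G\psi/j!$ with $|G|=j$ occupies $j!$ tensor entries. Therefore

$$
\sum_{|G|=j}(\partial_G\psi)^2\le j!\,(32q)^j.\tag{9}
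$$

*Returning to $x$.* Let $\mathcal D_G=\prod_{i\in G}(\mathrm{Id}-\mathbb E_{X_i})$. Let $\Delta_G=\prod_{i\in G}\Delta_i$, where $\Delta_i\phi=\phi-\phi|_{\omega_i=-\Theta}$. Setting $\omega_i=-\Theta$ removes the dependence of $\psi$ on $x_i$, so $\mathcal D_G\psi=\mathcal D_G\Delta_G\psi$.

The operator $\mathcal D_G$ is an orthogonal projection. Moreover, $\Delta_G\psi$ is an integral of $\partial_G\psi$ over a box with sides at most $2\Theta$. Lebesgue measure on $[-\Theta,\Theta]$ is at most $2\Theta/\epsilon$ times the law of $\omega_i$. The Cauchy–Schwarz inequality now gives

$$
\|\mathcal D_G\psi\|_2^2\le\|\Delta_G\psi\|_2^2\le(4\Theta^2/\epsilon)^{|G|}\,\|\partial_G\psi\|_2^2.
$$

The left side of (8) equals $j!\sum_{|G|=j}\|\mathcal D_G\psi\|_2^2$. Combining this with (9) and $\Theta\le q+\ln(8n/\epsilon)$ proves (8). ∎

### 2) Approximation in $L^4$

**Lemma 3.** *If $|\phi|\le1$ and $0<t<4$, the $L^4$ distance from $U_t\phi$ to the functions of order $K$ is at most $\exp(-Kt^{3/2}/8)$.*

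*Proof:* We first show that $\|T_z\phi\|_4\le1$ for complex $|z|\le1/e$. Under A1, this follows from F1 with $(a,b)=(2,4)$, because $T_{z/|z|}$ preserves the $L^2$ norm.

Under A2, consider a complex constant $a$ and a mean-zero complex variable $Y$. Then $\mathbb E|a+Y|^4=|a|^4+\mathbb E\,\mathcal R(Y)$, where

$$
\mathcal R(Y)=2|a|^2|Y|^2+\left(2\operatorname{Re}(\bar aY)+|Y|^2\right)^2.
$$

We have $|a|^2|Y|^2\le\mathcal R(Y)/2$ and, by Cauchy–Schwarz, $|Y|^4\le3\mathcal R(Y)$. Hence

$$
\mathcal R(zY)\le10|z|^2|a|^2|Y|^2+2|z|^4|Y|^4\le(5|z|^2+6|z|^4)\,\mathcal R(Y)\le\mathcal R(Y).
$$

Thus $T_z$ contracts $L^4$ in one coordinate, and in all coordinates by Fubini's theorem.

By duality, it suffices to bound $\Phi(t)$, where $\Phi(\zeta)=\mathbb E[h\,U_\zeta\phi]$, $\|h\|_{4/3}\le1$, and $h$ annihilates the $L^4$ functions of order $K$. By F2, $|\Phi|\le1$ on the sector $|\arg\zeta|<\pi/3$. It is holomorphic there, as a uniform limit of the functions obtained from bounded $h$.

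As a function of $z=e^{-\zeta}$, $\Phi$ is holomorphic and bounded by one on $|z|<1/e$. Its Taylor coefficients $\mathbb E[h\,\phi^{=l}]$ vanish for $l\le K$. The Schwarz lemma gives

$$
|\Phi(\zeta)|\le e^{-K(\operatorname{Re}\zeta-1)}\qquad(\operatorname{Re}\zeta>1).
$$

Consider $\Phi(\zeta)\exp(K(\zeta/4)^{3/2})$ on the part of the sector with $|\zeta|<4$. On the straight sides, the exponential has modulus one. On the arc, its modulus is at most $e^K$, while $\operatorname{Re}\zeta\ge2$. The maximum principle bounds the product by one. Setting $\zeta=t$ completes the proof. ∎

### 3) Squaring the approximation

First suppose $e^{-q}\le S\le1$ with $q\ge2$. Take $\psi$ from Lemma 2, and set $r=\lceil q\rceil$ and $t=(4er\kappa)^{-2}$. For $l\ge4r$, each factor in $l(l-1)\cdots(l-2r+1)$ is at least $l/2$. Thus (8) with $j=2r$ gives

$$
\Big(\sum_ll^{2r}\|\psi^{=l}\|_2^2\Big)^{1/2}\le(4r)^r+2^r(2r)!\,\kappa^{2r}\le2(8r^2\kappa^2)^r.
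$$

Decompose $\psi=\psi_0+U_t\psi_1$, where

$$
\psi_0=(\mathrm{Id}-U_t)^r\psi,\qquad\psi_1=\sum_{i=0}^{r-1}(\mathrm{Id}-U_t)^i\psi.
$$

Both functions are bounded by $2^r$. Since $1-e^{-tl}\le tl$,

$$
\|\psi_0\|_4^2\le\|\psi_0\|_\infty\|\psi_0\|_2\le2(16tr^2\kappa^2)^r=2e^{-2r}.
$$

Take $K=\lceil16r\,t^{-3/2}\rceil=O(q^4\kappa^3)$. By Lemma 3, the $L^4$ distance from $U_t\psi_1$ to the functions of order $K$ is at most $2^re^{-2r}$. Hence some $\chi$ of order $K$ satisfies $\|\psi-\chi\|_4\le3e^{-r}\le1$. The function $\pi=\mathbb E_\omega\chi^2$ has order $2K$, and

$$
\|T_\rho S-\pi\|_2\le\|\psi-\chi\|_4\,\|\psi+\chi\|_4\le9e^{-q}.\tag{10}
$$

For general $S\ne0$, normalize $\|S\|_4=1$ and put $\eta_0=\eta/11$. Clipping $S$ to $[\eta_0,1/\eta_0]$ changes it by at most $2\eta_0$ in $L^2$. Apply (10) to $\eta_0$ times the clipped function, with $e^{-q}=\eta_0^2$, and divide by $\eta_0$. The total error is at most $11\eta_0=\eta$. Substituting the two values of $\kappa$ gives the stated orders. ∎

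## Appendix B

*Proof of Theorem 1:* Under A2, we may assume finite supports. Indeed, replace each factor by its cell in a finite partition, and replace $\boldsymbol\xi^j$ by its conditional mean. This preserves the design property and does not increase $\Gamma$. Along suitable refinements, all three expectations in (5) converge, because $f$ is Lipschitz and $Z_j$ has the law of $X_j$.

### 1) An almost positive operator

Take $D\ge2$ from Proposition 1 with $\eta=\delta/(6m)$. Choose the constant in (4) so that $k\ge2D$. Let $\Pi$ be the orthogonal projection onto functions of order $D$, and put $\mathcal A=\Pi T_\rho$. Then $\mathcal A1=1$ and $\mathcal A\boldsymbol\xi=\rho\boldsymbol\xi$. The design property and self-adjointness give

$$
\mathbb E[\mathcal A\phi(Z)]=\mathbb E\phi(X),\qquad\mathbb E[\mathcal A\phi(Z)\,\boldsymbol\xi(Z)]=\rho\,\mathbb E[\phi(X)\boldsymbol\xi(X)].\tag{11}
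$$

For $S\ge0$, take $\pi$ from Proposition 1. It is nonnegative everywhere, and $(\mathcal AS-\pi)^2$ has order $2D$. Therefore

$$
\|(\mathcal AS(Z))_-\|_2\le\|(\mathcal AS-\pi)(Z)\|_2=\|\Pi(T_\rho S-\pi)(X)\|_2\le\eta\|S(X)\|_4,\tag{12}
$$

where $(a)_-=\max\{-a,0\}$.

### 2) Factorization of the duality gap

Delete redundant equations in (3). For each $\mathbf e$, select the first basis in a fixed order that is both primal and dual feasible. Let $\mathbf y(\mathbf e)\ge\mathbf 0$ be its primal solution and $\boldsymbol\nu(\mathbf e)$ its dual solution. Define

$$
\boldsymbol\Lambda(\mathbf e)=\mathbf c-\mathbf W^\top\boldsymbol\nu(\mathbf e)\ge\mathbf 0,\qquad a(\mathbf e)=\mathbf b^\top\boldsymbol\nu(\mathbf e),\qquad\mathbf v(\mathbf e)=\mathbf V^\top\boldsymbol\nu(\mathbf e).
$$

These three functions take finitely many values, and $\mathbf y$ has linear growth. For all $\mathbf e,\mathbf e'$,

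$$
\sum_{j=1}^my_j(\mathbf e)\Lambda_j(\mathbf e')=f(\mathbf e)-a(\mathbf e')-\mathbf v(\mathbf e')^\top\mathbf e.\tag{13}
$$

Both sides vanish at $\mathbf e=\mathbf e'$, so $\mathbf v(\mathbf e')$ is a subgradient of $f$ at $\mathbf e'$. The right side is therefore at most $2\sum_i\beta_i|e_i-e_i'|$. Every product on the left obeys the same bound, since all are nonnegative.

Take $X$ and $Z$ independent. The $L^4$ norm of a product of independent variables factorizes, and $\|\xi_i(Z)\|_4=\|\xi_i(X)\|_4$. Hence, for each $j$,

$$
\begin{aligned}
\|y_j(\boldsymbol\xi(X))\|_4\,\|\Lambda_j(\rho\boldsymbol\xi(Z))\|_4&\le4\Gamma,\\
\|y_j(\boldsymbol\xi(Z)/\rho)\|_4\,\|\Lambda_j(\boldsymbol\xi(X))\|_4&\le6\Gamma.
\end{aligned}\tag{14}
$$

Only these products need to be bounded, which is why no condition number appears.

### 3) The two inequalities

Fix $\mathbf e'$, put $\mathbf e=\boldsymbol\xi(x)$ in (13), and apply $\mathcal A$ in $x$. The resulting identity holds for every $x$ and $\mathbf e'$. Evaluate it at $x=Z$ and $\mathbf e'=\rho\boldsymbol\xi(Z)$:

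$$
\sum_j\mathcal A(y_j\circ\boldsymbol\xi)(Z)\,\Lambda_j(\rho\boldsymbol\xi(Z))=\mathcal A(f\circ\boldsymbol\xi)(Z)-f(\rho\boldsymbol\xi(Z)).
$$

By Cauchy–Schwarz, (12), and (14), the left side has expectation at least $-4m\eta\Gamma$. By (11), the right side has expectation $\mathbb Ef(\boldsymbol\xi(X))-\mathbb Ef(\rho\boldsymbol\xi(Z))$. This proves the first inequality in (5).

Next fix $\mathbf e$, put $\mathbf e'=\boldsymbol\xi(x)$ in (13), and apply $\mathcal A$ in $x$. Evaluate at $x=Z$ and $\mathbf e=\boldsymbol\xi(Z)/\rho$. The left side has expectation at least $-6m\eta\Gamma$. By (11), the right side has expectation

$$
\mathbb Ef(\boldsymbol\xi(Z)/\rho)-\mathbb E\left[a(\boldsymbol\xi(X))+\mathbf v(\boldsymbol\xi(X))^\top\boldsymbol\xi(X)\right]=\mathbb Ef(\boldsymbol\xi(Z)/\rho)-\mathbb Ef(\boldsymbol\xi(X)).
$$

This proves the second inequality. ∎

*Proof of Corollary 1:* Theorem 1 gives $\widehat L_\rho-\delta\Gamma\le L_1\le\widehat L_{1/\rho}+\delta\Gamma$ at every $\mathbf u$. Since $\xi_i(Z)$ has mean zero, $\mathbb E(\xi_i(Z))_+\le\|\xi_i(X)\|_2/2$. By (2), $\widehat L_t-\widehat L_{t'}\le(t-t')\bar\sigma/2$ for $t\ge t'$. Part (i) follows because $1/\rho-1\le2\epsilon$.

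For part (ii), apply Theorem 1 to $\boldsymbol\xi/\rho^2$ to obtain $\widehat L_{1/\rho}\le L_{1/\rho^2}+4\delta\Gamma$. For every $\mathbf u\in\mathcal U$,

$$
L_1(\widetilde{\mathbf u})\le\widehat L_{1/\rho}(\widetilde{\mathbf u})+\delta\Gamma\le\widehat L_{1/\rho}(\mathbf u)+\delta\Gamma\le L_{1/\rho^2}(\mathbf u)+5\delta\Gamma.\qquad∎
$$

## Appendix C

*Proof of Theorem 2:* In both models, $\boldsymbol\xi$ is a sum of independent terms $\boldsymbol\xi^j$. Replace each by a mean-zero vector $\widetilde{\boldsymbol\xi}^j$ that is uniform on a list of $p$ rational values.

- For a table with $s$ entries, round each probability down to a multiple of $1/p$. Give the remaining mass, at most $s/p$, the value zero, and subtract the mean. By Cauchy–Schwarz, $\mathbb E|\xi_i^j-\widetilde\xi_i^j|\le2\sqrt{s/p}\,\|\xi_i^j\|_2$.
- For a Gaussian factor, use its conditional means on $p$ equiprobable intervals, rounded symmetrically to precision $1/p$. Then $\mathbb E|\xi_i^j-\widetilde\xi_i^j|\le Cp^{-1/2}\|\xi_i^j\|_2$.

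In both cases, $\|\widetilde\xi_i^j\|_2\le2\|\xi_i^j\|_2$. By (2), a prime $p\ge n$ of size $(I/\epsilon)^{O(1)}$ makes the change in $L_1$ at most $\epsilon\bar\sigma/n$, uniformly in $\mathbf u$.

Every atom has probability at least $1/p$, so $\|\widetilde\xi_i^j\|_4\le\sqrt p\,\|\widetilde\xi_i^j\|_2$. The quantized model thus satisfies A2 with $\bar\sigma'\le2\bar\sigma$ and $\Gamma'\le2n\sqrt p\,\bar\sigma$. Set $\delta=\epsilon/(2n^2\sqrt p)$, so that $\delta\Gamma'\le\epsilon\bar\sigma/n$. Then (4) holds with

$$
k=O\!\left(\epsilon^{-3/2}\log^{17/2}(I/\epsilon)\right).
$$

By polynomial interpolation, the scenarios in Algorithm 1 form a $k$-design for the quantized model. Corollary 1(i), together with the quantization error, bounds the excess cost by $8\epsilon\bar\sigma$. The scenario LP has size $p^k\operatorname{poly}(I/\epsilon)$ and can be solved deterministically in time polynomial in that size. Replacing $\epsilon$ by $\epsilon/8$ completes the proof. ∎
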